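# A Short Proof of Tight FPT Approximation for Constrained k-Center and k-Supplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal and Jaiswal proved that every constrained $k$-supplier problem with an FPT partition algorithm has an FPT $3^z$-approximation, and every such $k$-center problem has a $2^z$-approximation. Here a client pays the $z$-th power of its distance, and up to $m$ outliers may be discarded. Their theorem constructs a list of $(k+m)^{O(k)}\cdot n$ center sets that contains a good one for every clustering. We prove it in full with one rule: *repeatedly delete a smallest ball that holds at least a $1/(k+m)$ fraction of the remaining clients.*

- The proof needs no search for the optimal radius, no set cover subroutine, and no separate step for outliers. One lemma gives both approximation factors.
- The list has at most $(k+m)^k\cdot n$ members, and the running time is within the original bound.

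## 1 Introduction

This paper concerns constrained versions of the following problem.

**Definition 1.1 ($k$-Supplier).** The input is a metric $d$, nonempty finite sets $C$ of clients and $L$ of facility locations, an integer $k\ge1$, and a real $z>0$. We must choose $k$ locations $F$ from $L$ to minimize $\max_{x\in C}\min_{f\in F}d(x,f)^z$. The case $L=C$ is the *$k$-center* problem.

Applications often restrict the size or composition of the clusters, as in Table 1. Goyal and Jaiswal [GJ21] handled all these restrictions with one theorem, and our aim is a simpler proof of it. We use their *soft assignment* model, in which a location may be opened several times. Thus a *$k$-center-set* is a multiset of $k$ locations.

| # | Problem | Requirement on the clusters $O_1,\dots,O_k$ |
|---|---|---|
| 1 | $r$-Gather | $\lvert O_i\rvert\ge \ell_i$ |
| 2 | $r$-Capacity | $\lvert O_i\rvert\le u_i$ |
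| 3 | Balanced | $\ell_i\le\lvert O_i\rvert\le u_i$ |
| 4 | Chromatic | $\lvert O_i\cap C_j\rvert\le 1$ |
| 5 | Fault-tolerant | None, but client $x$ pays for its $\ell_x$-th nearest facility, where $1\le\ell_x\le k$ |
| 6 | Strongly private | $\lvert O_i\cap C_j\rvert\ge \lambda_j$ |
| 7 | $\ell$-Diversity | $\lvert O_i\cap C_j\rvert\le\lvert O_i\rvert/\ell$ |
| 8 | Fair | $\beta_j\lvert O_i\rvert\le\lvert O_i\cap C_j\rvert\le\beta'_j\lvert O_i\rvert$ |

**Table 1:** The problems studied in [GJ21]. The color classes $C_1,\dots,C_\omega$ partition $C$, except in Problem 8, where they are arbitrary subsets of $C$.

### 1.1 Constrained Clustering With Outliers

Fix an integer outlier budget $m\ge0$. A *clustering* is a tuple $\mathbb O=(O_1,\dots,O_k)$ of disjoint subsets of $C$ that together omit at most $m$ clients. Its cost for a $k$-center-set $F$, and its optimal cost, are

$$
\Psi(F,\mathbb O)=\max_{i}\ \min_{f\in F}\ \max_{x\in O_i}d(x,f)^z,
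\qquad
\Psi^*(\mathbb O)=\min_F\Psi(F,\mathbb O).
$$

An empty cluster costs $0$.

**Definition 1.2 (Constrained Outlier $k$-Supplier).** Given a nonempty family $\mathbb S$ of feasible clusterings, usually described implicitly, find $\mathbb O\in\mathbb S$ minimizing $\Psi^*(\mathbb O)$.

**Definition 1.3 (Partition Algorithm).** A partition algorithm for $\mathbb S$ receives a $k$-center-set $F$ and returns an $\mathbb O\in\mathbb S$ minimizing $\Psi(F,\mathbb O)$.

Throughout, $n=|C\cup L|$. We put $\alpha=2$ for $k$-center and $\alpha=3$ for $k$-supplier.

**Theorem 1 (List Outlier $k$-Supplier).** *A deterministic algorithm computes, in time $O(n^2\log n+k(k+m)^kn)$, a list $\mathcal L$ of at most $(k+m)^k\,n$ $k$-center-sets with the following property. For every clustering $\mathbb O$, some $F\in\mathcal L$ satisfies*

$$\Psi(F,\mathbb O)\le\alpha^z\,\Psi^*(\mathbb O).$$

**Corollary 1.1 (Main Result).** *If a constrained outlier $k$-supplier or $k$-center problem has a partition algorithm with running time $T$, then it has an $\alpha^z$-approximation with running time $O(n^2\log n+Tk(k+m)^kn)$.*

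These are Theorem 9 and Corollaries 9.1 and 9.2 of [GJ21], with the exponent $O(k)$ made explicit. Setting $m=0$ gives their Theorem 4 and its corollaries. Section 4 contains the whole proof and relies on no cited result.

For completeness, the appendices derive the applications to Table 1. We assume there that the constraints are given by rational data of length $n^{O(1)}$.

**Theorem 2.** *Every problem in Table 1, with $m\ge 0$ outliers, has an $\alpha^z$-approximation. For Problems 1–6 the running time is $(k+m)^{O(k)}n^{O(1)}$. For Problems 7 and 8 it is $(k\Gamma)^{O(k\Gamma)}(k+m)^{O(k)}n^{O(1)}$, where $\Gamma$ is the number of distinct sets of colors carried by clients.*

## 2 Related Work

The approach through lists and partition algorithms was developed for $k$-means and $k$-median by Ding and Xu [DX15] and by Bhattacharya, Jaiswal and Kumar [BJK18]. The closest work to ours is [GJ21], which contains the only earlier proof of the list theorem that we know. We keep two of its ideas: all centers are drawn from one small pool, and each cluster is linked to the pool through a single client by the triangle inequality.

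The proof in [GJ21] obtains its pool by first solving a second optimization problem, a bi-criteria version of unconstrained $k$-supplier with outliers. That solution may discard clients that the target clustering keeps, so it must then be repaired. Our rule discards nobody, and we compare it directly with the target clustering. Table 2 shows the steps this removes.

| Task | [GJ21] | This paper |
|---|---|---|
| Find the radius | Binary search over all distances | Not needed |
| Build the pool | Reduction to max $k$-coverage, and a cited guarantee for greedy partial covering | One deletion loop |
| Handle outliers | Add a nearest facility for each uncovered client | Not needed |
| Prove the factors | Two lemmas, each with an outlier and a non-outlier case | One lemma |
| Count the list | Two ranges of $m$, and the estimate $(\ln n)^k\le k^{O(k)}n$ | One term of a binomial expansion |

**Table 2:** The two proofs of the list theorem.

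Our ingredients have precedents. Repeatedly removing a smallest ball with a *fixed number* of points is the quorum clustering of Carmi et al. [CDH+05]; we use a fixed *fraction* instead. Pigeonhole followed by geometric decay is the classical analysis of greedy set cover [Joh74, Lov75]. Counting outliers as $m$ extra singleton clusters is also a standard device. For $k$-supplier it needs care, because an outlier may be far from every facility. The observation $M\ge1$ in Lemma 3 is what makes it work here.

Later FPT algorithms treat constraints on the facilities, which lie outside this framework. Dai, Li and Peng [DLP26] obtain factor $3$ for $k$-center with facility capacities, using radius guessing, LP rounding and sampling. Gadekar [Gad26] handles fairness of the centers with outliers by branching over densest balls of guessed radii.

## 3 Notations

Write $K=k+m$ and $[k]=\{1,\dots,k\}$. For $s\in L$ and $\rho\ge0$, the *ball* with center $s$ and radius $\rho$ is

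$$B(s,\rho)=\{x\in C: d(x,s)\le\rho\}.$$

Looking up or comparing distances takes constant time.

## 4 Algorithm for List Outlier k-Supplier

> 1. Set $U\leftarrow C$ and $P\leftarrow\emptyset$.
> 2. While $U\ne\emptyset$: among all balls that contain at least $|U|/K$ clients of $U$, choose one of least radius. Add its center to the pool $P$, and delete its clients from $U$.
> 3. Output the list $\mathcal L$ of all multisets of $k$ elements of $P$.

Each round deletes at least one client, so the loop ends and every client is deleted in some round.

### 4.1 Approximation Guarantee

**Lemma 3.** *Suppose the balls $B(f_1,r),\dots,B(f_k,r)$ cover all but at most $m$ clients. Then for each $i\in[k]$ there is an $s_i\in P$ with $B(f_i,r)\subseteq B(s_i,\alpha r)$.*

*Proof.* We may assume that $B(f_i,r)$ is nonempty. Let $a$ be a client nearest to $f_i$. Then $d(f_i,a)\le r$, and $d(f_i,a)=0$ when $L=C$. In other words, $d(f_i,a)\le(\alpha-2)r$.

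Consider the round that deletes $a$. Let $U$ be the set of remaining clients at its start, and let $B(s_i,\rho)$ be the chosen ball. Put $M=\max_j|U\cap B(f_j,r)|$. Since $a\in U\cap B(f_i,r)$, we have $M\ge1$, and therefore

$$|U|\le kM+m\le KM.$$

So some ball of radius $r$ contains at least $|U|/K$ clients of $U$, and hence $\rho\le r$. Every $x\in B(f_i,r)$ now satisfies

$$d(x,s_i)\le d(x,f_i)+d(f_i,a)+d(a,s_i)\le r+(\alpha-2)r+r=\alpha r.\qquad\blacksquare$$

### 4.2 Size of the List

**Lemma 4.** $|\mathcal L|\le K^k n$.

*Proof.* Let the loop run for $t+1$ rounds. Then $|P|\le t+1$, so $|\mathcal L|\le\binom{t+k}{k}$. Each round keeps at most a $1-1/K$ fraction of $U$, and some client survives $t$ rounds. Hence $(1-1/K)^t\ge 1/n$, where $0^0=1$. Keeping one term of a binomial expansion gives

$$
1=\Big(\frac1K+\Big(1-\frac1K\Big)\Big)^{t+k}
\ge\binom{t+k}{k}\frac1{K^k}\Big(1-\frac1K\Big)^t
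\ge\frac{|\mathcal L|}{K^k n}.\qquad\blacksquare
$$

### 4.3 Proof of the Main Result

*Proof of Theorem 1.* Given $\mathbb O$, let $r=\Psi^*(\mathbb O)^{1/z}$. By the definition of $\Psi^*$, there are $f_1,\dots,f_k\in L$ with $O_i\subseteq B(f_i,r)$. Lemma 3 gives $F=\{s_1,\dots,s_k\}\in\mathcal L$ with $\Psi(F,\mathbb O)\le(\alpha r)^z$. Lemma 4 bounds $|\mathcal L|$.

For the running time, keep for each location a doubly linked list of $U$ sorted by distance, with a pointer to each client's entry. Building these lists takes $O(n^2\log n)$ time. A round finds its ball by reading the first $q=\lceil|U|/K\rceil$ entries of every list. It then unlinks the deleted clients, of which there are at least $q$. The loop therefore spends $O(n)$ time per deleted client, and $O(n^2)$ in all. Writing out $\mathcal L$ takes $O(k|\mathcal L|)$ time. $\blacksquare$

*Proof of Corollary 1.1.* Run the partition algorithm $A$ on every $F\in\mathcal L$, and return the pair $(F,A(F))$ of least cost. Let $\mathbb O^*\in\mathbb S$ be optimal. The set $F$ that Theorem 1 provides for $\mathbb O^*$ satisfies

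$$\Psi(F,A(F))\le\Psi(F,\mathbb O^*)\le\alpha^z\,\Psi^*(\mathbb O^*),$$

and the returned pair costs no more. Each output of $A$ has size at most $T$, so evaluating its cost takes $O(kT)$ time. $\blacksquare$

## 5 FPT Hardness

Both factors are optimal, by the classical reductions of Hsu and Nemhauser [HN79] and Hochbaum and Shmoys [HS86]. We recall the argument. Deciding whether a graph has a dominating set of size at most $k$ is W[2]-hard [DF95]. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $g(k)n^{o(k)}$ for any computable $g$ [CHKX06].

**Theorem 5.** *Let $\varepsilon>0$ and let $g$ be computable. Even without constraints or outliers, there is no $(\alpha^z-\varepsilon)$-approximation in time $g(k)n^{O(1)}$ unless $\mathsf{FPT}=\mathsf{W}[2]$, and none in time $g(k)n^{o(k)}$ unless ETH fails.*

*Proof.* Take a graph on vertex set $V$. For $k$-center, let $C=L=V$. Distinct vertices are at distance $1$ if they are adjacent, and at distance $2$ otherwise.

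For $k$-supplier, let $C$ and $L$ be disjoint copies of $V$. Distinct points of the same copy are at distance $2$. Points of different copies are at distance $1$ if their vertices are equal or adjacent, and at distance $3$ otherwise.

Both distance functions are metrics. In both instances, the optimum is at most $1$ if there is a dominating set of size at most $k$, and is $\alpha^z$ otherwise. $\blacksquare$

## 6 Conclusion

The main theorem of [GJ21] follows from one deletion rule, analyzed with the pigeonhole principle, the triangle inequality and the binomial theorem. The rule does not depend on the optimal radius, the exponent $z$ or the constraints, and it sees $k$ and $m$ only through their sum. Like the original theorem, ours concerns soft assignments: the locations $s_i$ in Lemma 3 need not be distinct.

## Appendix A: Fault-Tolerant k-Supplier Problem

We prove Theorem 2 for Problem 5. In [GJ21] this problem is reduced to the chromatic one. Lemma 3 allows the balls to overlap, so it applies directly.

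Let $f_1,\dots,f_k$ be an optimal solution, with cost $r^z$. Apart from at most $m$ outliers, each client $x$ lies in $B(f_i,r)$ for at least $\ell_x\ge1$ indices $i$. By Lemma 3, it lies in $B(s_i,\alpha r)$ for the same indices. The multiset $\{s_1,\dots,s_k\}\in\mathcal L$ therefore has fault-tolerant cost at most $(\alpha r)^z$. It suffices to evaluate each member of $\mathcal L$, discarding its $m$ most expensive clients, and return the best. $\blacksquare$

## Appendix B: Partition Algorithms

By Corollary 1.1, the remaining cases of Theorem 2 need only partition algorithms. Given $F$, enumerate the at most $k^k$ tuples $(s_1,\dots,s_k)$ of its elements, and all radii $R\in\{0\}\cup\{d(x,s):x\in C,\ s\in F\}$. For each choice, look for a feasible clustering with

$$O_i\subseteq B_i:=B(s_i,R)\qquad\text{for all } i\in[k].\tag{1}$$

A clustering found with the least $R$ minimizes $\Psi(F,\cdot)$ over $\mathbb S$. It remains to solve (1).

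### B.1 Bounds on Sizes and Colors

Problems 1–4 and 6 are special cases of the integer bounds $\ell_i\le|O_i|\le u_i$ and $\lambda_j\le|O_i\cap C_j|\le\mu_j$, where the classes $C_j$ partition $C$. We use the flow construction of [GJ21]. Its nodes are $\sigma$, $\tau$, the clients, the pairs $(i,j)$ and the indices $i$. Its arcs and flow bounds are:

- $\sigma\to x$ with bounds $[0,1]$, for $x\in C$;
- $x\to(i,j)$ with bounds $[0,1]$, for $x\in B_i\cap C_j$;
- $(i,j)\to i$ with bounds $[\lambda_j,\mu_j]$;
- $i\to\tau$ with bounds $[\ell_i,u_i]$;
- $\tau\to\sigma$ with bounds $[\max\{0,|C|-m\},\,|C|]$.

Put $x$ in $O_i$ when an arc $x\to(i,j)$ carries flow. Under this correspondence, the integral circulations are exactly the feasible clusterings satisfying (1). A maximum flow computation finds one in polynomial time if one exists. The partition algorithm thus takes $k^k n^{O(1)}$ time.

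### B.2 ℓ-Diversity and Fairness

Problem 7 is a special case of Problem 8. As in [BFS21, GJ21], split $C$ into groups $G_1,\dots,G_\Gamma$ of clients with identical color sets, and introduce integer variables $h_{ig}\ge0$ for the counts $|O_i\cap G_g|$. The fairness constraints and the outlier bound $\sum_{i,g}h_{ig}\ge|C|-m$ are linear in these variables.

Those papers solve a mixed integer program and then round it. We instead describe the realizable counts directly. Disjoint sets $O_i\subseteq B_i$ with counts $h_{ig}$ exist if and only if

$$\sum_{i\in I}h_{ig}\le\Big|G_g\cap\bigcup_{i\in I}B_i\Big|\qquad\text{for all } I\subseteq[k]\text{ and } 1\le g\le\Gamma.$$

Indeed, for each $g$, this is Hall's condition for matching $h_{ig}$ copies of every index $i$ to distinct clients of $G_g\cap B_i$.

We obtain an integer program with $k\Gamma$ variables and bit length $2^kn^{O(1)}$. By Kannan's theorem [Kan87], an integer program with $p$ variables and bit length $N$ can be solved, or shown infeasible, in time $p^{O(p)}N^{O(1)}$. Bipartite matching then recovers the clusters from the counts. The partition algorithm takes $(k\Gamma)^{O(k\Gamma)}n^{O(1)}$ time, which completes the proof of Theorem 2. $\blacksquare$
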